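# Exact, Smooth, and Quadratic-Time: Acyclicity Constraints without Matrix Multiplication via Proximal Locking

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed graph on $d$ nodes can be tested for cycles in $O(d^2)$ time. The exact smooth acyclicity constraints used in causal discovery cost at least a matrix multiplication on dense inputs, and the cheaper alternatives give up exactness or differentiability.

We show that this extra cost is avoidable. We construct an exact acyclicity constraint with a globally Lipschitz gradient. Its value and gradient take $O(m+d\log^2 d)$ operations on $m$ candidate arcs, which is the optimal $O(d^2)$ on dense inputs. Its square root is within a factor $1+\varepsilon$ of the $\ell_\infty$ distance to the DAGs, and its only critical points are DAGs. An exact $C^\infty$ variant has the same cost, and both constructions extend to every graph class closed under arc deletion. We also prove that the usual power-series constraints are as hard to evaluate as matrix multiplication. The construction resembles the proximal locking idea of Wu and Li (2026): the exact zeros of a projection hide a discrete cycle test inside a smooth function.

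## 1 Introduction

Continuous structure learning replaces a search over directed acyclic graphs (DAGs) by an equation $h(W)=0$ on a weighted adjacency matrix. Zheng et al. (2018) asked that $h$ be exact, quantify the violation of acyclicity, be smooth, and be cheap to compute. They set aside distance functions as nonsmooth or intractable and proposed $\operatorname{tr}\exp(W\circ W)-d$. Most later constraints change the power series (Yu et al., 2019; Wei et al., 2020; Bello et al., 2022; Zhang et al., 2025).

**The Gap: Exactness vs. Cost.** These constraints take $O(d^3)$ operations as implemented, and the attempts to lower this cost each give something up. Truncated series can miss long cycles (Zhang et al., 2022; H. Zhu et al., 2026). The spectral radius is not differentiable everywhere, and is only approximated or bounded (Lee et al., 2019; R. Zhu et al., 2020; Nazaret et al., 2024). Other methods change variables and drop the constraint (Massidda et al., 2024). In the comparison by Massidda et al., every exact constraint is cubic.

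In theory, fast matrix multiplication evaluates a polynomial constraint in $d^{\omega+o(1)}$ operations, where $\omega\le 9/4$ (OpenAI, 2026). Counting walks of length $d$ takes $O(md)$. To our knowledge these are the best previous bounds, and the following question has remained open.

> *Is there an exact smooth acyclicity constraint that is as cheap to evaluate as the matrix is to read?*

Even $\omega=2$ would give only $d^{2+o(1)}$, with no further saving on sparse inputs.

**The Solution: Locking the Threshold.** Wu and Li (2026) observe that a strict margin makes the zeros of a proximal step insensitive to a smoothing error. They call this *topological locking*. It is a form of active-set identification (Hare and Lewis, 2004), which they apply to the iterates of an optimizer.

We use a similar effect inside the definition of the constraint. A discrete algorithm finds the threshold at which the last cycle disappears. We give scores to the thresholds below that one and project the scores onto a simplex. The list of thresholds jumps as $W$ moves. However, any threshold about to enter or leave the list loses by a fixed margin, so the projection gives it weight exactly zero. The jumps therefore never reach the output. This mechanism resembles that of Wu and Li but uses none of their theorems.

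**Contributions.**

- **An optimal-time constraint.** We answer the question affirmatively, with a Lipschitz gradient (Theorem 3.1) or with infinitely many derivatives (Theorem 3.2).
- **A smooth distance for every deletion-closed class.** The first constraint approximates the squared distance to the feasible set. It needs only a membership test for the class (Corollary 3.3).
- **Lower bounds.** No power-series constraint beats the exponent $\omega$ (Theorem 2.2). The regularity of our distance is best possible, and its Lipschitz constant is optimal in order among formulas of its kind (Proposition 3.5).

## 2 Theoretical Analysis of the Cost of Acyclicity

### 2.1 Four Axioms

Let $E$ be a set of $m\ge2$ candidate arcs on $d$ nodes, without loops, and let $W\in\mathbb R^E$. Norms of $W$ are entrywise. Let $\mathcal K$ be a nonempty family of subsets of $E$ that is closed under deleting arcs, and put
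$$\mathcal D=\{W:\operatorname{supp}W\in\mathcal K\}.$$
In the *acyclic case*, $\mathcal K$ is the family of acyclic arc sets.

We count operations on a real RAM with arithmetic, comparisons, $\exp$, $\log$ and floor. Our algorithms use floor only to assign numbers to buckets.

**Axiom 1 (Exactness).** $h\ge0$, and $h(W)=0$ if and only if $W\in\mathcal D$.

**Axiom 2 (Smoothness).** $h$ has a locally Lipschitz gradient.

**Axiom 3 (Calibration).** $h$ is within absolute constant factors of $\operatorname{dist}_\infty(W,\mathcal D)^2$.

**Axiom 4 (Cost).** $h$ and $\nabla h$ can be evaluated in $O(d^2)$ operations.

Without Axiom 3, a small value of $h$ certifies little. On a $d$-cycle with small weights $t$, a power-series constraint has order $t^{2d}$.

The cost in Axiom 4 cannot be lowered when $E$ contains all arcs. On a transitive tournament, an exact method must read all $\binom d2$ zero entries, since changing any one of them creates a cycle.

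### 2.2 Core Finding: The Standard Family Costs a Matrix Multiplication

In this subsection $E$ contains all $d(d-1)$ arcs. The following is a nondegenerate version of the Hadamard class of Wu and Li.

**Definition 2.1.** A constraint is *standard* if $h(W)=Q(W\circ W)$ or $h(W)=Q(|W|)$, where

- $Q$ is $C^3$ near $0$ in the closed nonnegative orthant,
- $Q$ vanishes on acyclic supports, and
- $\partial_{ij}\partial_{jk}\partial_{ki}Q(0)\neq0$ for all distinct $i,j,k$.

This covers every locally convergent series $\sum_{k\ge1} c_k\operatorname{tr}A^k$ with $c_3\ne0$, including NOTEARS and DAGMA.

Let $\omega_s$ be the support-rank exponent of Cohn and Umans (2013), who proved $\omega\le(3\omega_s-2)/2$. Li (2026) recently showed that $\omega_s=\omega$.

**Theorem 2.2 (Matrix Multiplication Barrier).** *Suppose a deterministic program evaluates a standard constraint exactly, in at most $T$ operations, on a neighborhood of the origin. Then*
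$$T\ge \tfrac1{12}\lfloor d/3\rfloor^{\omega_s}-d^2 .$$

*Implication: No standard constraint satisfies Axiom 4 unless $\omega=2$. By Li's theorem, the polynomial $\operatorname{tr}(I+W\circ W)^d-d$ already has the best exponent in the family.*

Up to an additive $O(d^2)$, the same bound holds for the normalized constraints AAC and AHOC of Wu and Li (Appendix A).

### 2.3 An Intermediate Step: The Bottleneck Distance

Define the least threshold that makes $W$ feasible:
$$b(W)=\min\{t\ge0:\{a:|W_a|>t\}\in\mathcal K\}.$$
In the acyclic case, $b(W)=\max_C\min_{a\in C}|W_a|$ over directed cycles $C$.

**Lemma 2.3.** *We have $b(W)=\operatorname{dist}_\infty(W,\mathcal D)$, and $b$ vanishes exactly on $\mathcal D$. If $b(W)>0$, then $b(W)=|W_a|$ for some arc $a$. In the acyclic case, $b(W)$ can be computed in $O(m+d\log^2d)$ operations.*

*Implication: $b^2$ satisfies Axioms 1, 3 and 4. It fails Axiom 2, since on a 2-cycle it equals $\min(W_{12}^2,W_{21}^2)$.*

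Eppstein (2025) computes bottleneck cycles in $O(m\log^*m)$ time. We use a variant of his peeling algorithm that is linear on dense graphs. Smooth functions comparable to a distance exist for every closed set (Stein, 1970, Ch. VI), but that construction gives no efficient algorithm in dimension $m$. Replacing max and min by soft versions would require a sum over all cycles.

### 2.4 The Solution: A Locked Distance

Fix $\varepsilon\in(0,1]$ and put $p=8m/\varepsilon$. For $W\notin\mathcal D$, pass to logarithmic coordinates, with $\log_20=-\infty$:
$$x_a=p\log_2|W_a|,\qquad \beta=p\log_2b(W),\qquad J=\lfloor\beta\rfloor .$$
An integer *level* $j$ represents the threshold $2^{j/p}$. Its *score* is
$$F_j(W)=j+8\sum_{a\in E}\sigma(x_a-j),\qquad 
\sigma(u)=\begin{cases}(1-2^{-u})^2,&u>0,\\0,&u\le0.\end{cases}\tag{1}$$
The scores do not depend on $\mathcal K$. The graph structure enters only through the *window*
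$$I(W)=\{J-8m,\dots,J\}.$$

For a finite index set $I$ with probability simplex $\Delta_I$, let
$$\Phi_I(F)=\tfrac14+\max_{\pi\in\Delta_I}\Big\{\langle\pi,F\rangle-\tfrac14\|\pi\|_2^2\Big\}.\tag{2}$$
This is the quadratic smoothing of the maximum (Nesterov, 2005). The maximizer is the projection of $2F$ onto $\Delta_I$, known as sparsemax (Martins and Astudillo, 2016).

**Definition 2.4 (Locked Distance).** Put $r=0$ on $\mathcal D$. Off $\mathcal D$, put
$$g(W)=\Phi_{I(W)}(F(W)),\qquad r(W)=2^{g(W)/p}.$$
The constraint is $h=r^2$.

**Algorithm 1 (Value and Gradient).**

1. Compute $b(W)$. If it is zero, return $h=0$ and $\nabla h=0$.
2. For each nonzero arc, put $k_a=\min\{J,\lfloor x_a\rfloor\}$ and $z_a=2^{k_a-x_a}$. Discard zero arcs and arcs with $k_a<J-8m$. Their partial derivatives are zero.
3. For $s=0,1,2$, set $A_s(J+1)=0$. Sweep down the window:
$$A_s(j)=2^{-s}A_s(j+1)+\sum_{a:\,k_a=j}z_a^s,\qquad F_j=j+8\big(A_0(j)-2A_1(j)+A_2(j)\big).$$
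4. Project $2F$ onto the simplex to obtain $\pi$, and compute $g$ and $h$.
5. For $s=1,2$, set $B_s(J-8m-1)=0$. Sweep up the window: $B_s(j)=\pi_j+2^{-s}B_s(j-1)$.
6. Return $h$ and $\partial_ah=2h\gamma_a/W_a$, where $\gamma_a=16\ln2\,\big(z_aB_1(k_a)-z_a^2B_2(k_a)\big)$.

**Remark 2.5 (Why the Window Is Invisible).** Some arc sits exactly at the bottleneck. Moving from level $J$ to $J-1$ loses $1$ in the first term of (1) and gains at least $2$ from that arc. The top of the window therefore never wins. The bottom never wins either, because the second term of (1) is at most $8m$. Both ends receive weight exactly zero.

Scoring thresholds by counts also appears in the shifted inverse mechanism of differential privacy (Fang et al., 2022), where the aim is stability rather than differentiability.

**Table 1: Theoretical comparison in the acyclic case.**

| Constraint | Exact | Smooth | Calibrated | Cost |
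|---|---|---|---|---|
| Power series, on their domains | ✓ | ✓ | ✗ | exponent $\omega$ at best |
| Walk count $\mathbf 1^\top(W\circ W)^d\mathbf 1$ | ✓ | ✓ | ✗ | $O(md)$ |
| Spectral radius | ✓ | ✗ | ✗ | iterative |
| AHOC | ✓ | ✗ | ✗ | exponent $\omega$ at best |
| $b^2$ | ✓ | ✗ | ✓ | $O(m+d\log^2d)$ |
| **$h=r^2$ (this paper)** | ✓ | ✓ | ✓ | $O(m+d\log^2d)$ |

## 3 Theoretical Guarantees

### 3.1 Main Results

**Theorem 3.1 (Smooth Distance in Optimal Time).** *For every deletion-closed family $\mathcal K$ and every $\varepsilon\in(0,1]$, the following hold.*

1. **Calibration.** *$b\le r\le(1+\varepsilon)b$. In particular, $h$ is exact.*
2. **Smoothness.** *$h$ is differentiable on all of $\mathbb R^E$, and $\nabla h$ is $L$-Lipschitz in the Euclidean norm, with $L=24000\,m/\varepsilon$.*
3. **Stability.** *$r$ depends only on the magnitudes $|W_a|$ and is nondecreasing in each. Off $\mathcal D$ it is $C^1$, with $\frac16\le\|\nabla r\|_1\le9$.*
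4. **Cost.** *Given $b(W)$, Algorithm 1 computes $h(W)$ and $\nabla h(W)$ exactly in $O(m)$ operations. In the acyclic case the total is $O(m+d\log^2d)$.*

*In the acyclic case, $h$ therefore satisfies Axioms 1–4.*

The question in the introduction has the same answer if "smooth" is read as infinitely differentiable.

**Theorem 3.2 ($C^\infty$ Variant).** *There is an exact constraint $h_\infty\in C^\infty(\mathbb R^E)$ that is nondecreasing in each $|W_a|$ and whose critical points are exactly the points of $\mathcal D$. Given $b(W)$, its value and gradient take $O(m)$ operations.*

### 3.2 Consequences

**Corollary 3.3 (Which Classes Have Smooth Constraints).** *A nonempty family of arc sets has a continuous exact constraint only if it is closed under deletion. If it is closed under deletion and membership takes $T$ operations, then the constraints of Theorems 3.1 and 3.2 take $O((m+T)\log m)$ operations.*

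This gives near-linear-time smooth constraints for polytrees and for planar DAGs. For fixed $k$, it also covers Bayesian networks whose moral graph has treewidth at most $k$: check acyclicity and in-degree at most $k$, moralize, and apply the linear-time test of Bodlaender (1996).

**Corollary 3.4 (Certified Feasibility).** *Let $\ell$ be a differentiable loss, and let $\lambda\ge0$ and $\rho>0$.*

1. *If $\xi\in\nabla\ell(W)+\rho\nabla h(W)+\lambda\,\partial\|W\|_1$, then $b(W)\le3\|\xi-\nabla\ell(W)\|_1/\rho$.*
2. *No $W\notin\mathcal D$ with $\|\nabla\ell(W)\|_1<\rho/6$ is stationary for $\ell+\rho r+\lambda\|\cdot\|_1$.*
3. *From any point, a gradient step on $h$ with step size $1/L$ multiplies $h$ by at most $1-1/(18mL)$.*

### 3.3 The Calibration–Smoothness Trade-off

**Proposition 3.5.**

1. *In the acyclic case, if $E$ contains a cycle, no calibrated constraint is twice differentiable at $0$.*
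2. *Let $H$ be a single formula such that, for every deletion-closed $\mathcal K$, the function $H(W,b_{\mathcal K}(W))$ lies between $b_{\mathcal K}^2$ and $(1+\varepsilon)^2b_{\mathcal K}^2$ and has an $L$-Lipschitz gradient. Then $L\ge(m-1)/\varepsilon$.*

Part 1 is the simplest instance of the vanishing-order barrier of Wu et al. (2026). It explains why Theorem 3.2 omits calibration. Definition 2.4 is a formula of the kind in part 2, so its constant $O(m/\varepsilon)$ is optimal in order among such formulas.

## 4 Limitations and Future Work

**End-to-end performance.** The results count operations in exact real arithmetic, and we report no experiments. The constant $L$ is not optimized and grows with $m$, so a cheaper iteration does not by itself imply a faster learner. We make no claim about global optimality or statistical recovery.

**Gradient support.** An arc on no cycle can receive a nonzero gradient. The partial derivative is zero when $|W_a|\le 2^{-\varepsilon}b(W)$ and decays polynomially, with exponent $p+1$, above $b(W)$. We do not know whether the gradient can be confined to arcs on cycles at the same cost.

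**Analytic constraints.** Theorem 2.2 requires nonzero third derivatives on triangles. Whether every real-analytic exact constraint obeys the same bound remains open.

## 5 Conclusion

Matrix multiplication is necessary for the standard acyclicity constraints, but it is not necessary for exactness and smoothness. A discrete cycle computation followed by one simplex projection gives an exact, calibrated constraint with a Lipschitz gradient in $O(d^2)$ operations. The same construction turns a membership test for any deletion-closed graph class into a differentiable constraint.

## Appendix A: Proofs for Section 2

### A.1 Proof of Theorem 2.2

We use two known facts about tensor rank over $\mathbb C$.

- **(F1)** A tensor with the same support as the $n\times n$ matrix multiplication tensor has rank at least $n^{\omega_s}$ (Cohn and Umans, 2013).
- **(F2)** If $\tau$ is a limit of tensors of rank at most $R$, then its Kronecker powers satisfy $\operatorname{rank}(\tau^{\otimes N})\le\operatorname{poly}(N)R^N$. This combines theorems of Alder and Bini (Bürgisser et al., 1997, Chs. 15 and 20).

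Step 2 is a differential form of the classical arguments of Strassen (1973) and Baur and Strassen (1983).

**Step 1: Removing branches.** Allow, as one operation, any $C^3$ function of at most two arguments on an open domain. By first taking square roots if needed, the program evaluates $Q(A)$ for all small positive $A$ in $T'=T+d^2$ operations.

An execution path records the outcomes of all comparisons and floors. There are countably many paths, and each defines a straight-line program. Take any small open ball of positive matrices near $0$. By Baire's theorem, the inputs that follow some one path are dense in a sub-ball. Near one such input in the sub-ball, the straight-line program is defined and $C^3$, and it agrees with $Q$ on a dense set. By continuity it agrees with $Q$ on a neighborhood.

Hence there are points $A^{(k)}\to0$ near each of which $Q$ is computed by a straight-line program with at most $T'$ gates.

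**Step 2: The third derivative has small rank.** Evaluate all derivatives at $A^{(k)}$. Let $\mathcal B$ be the set of bilinear forms $Du\otimes Du'$, where $u,u'$ are arguments, possibly equal, of one gate. Then $|\mathcal B|\le4T'$. For a gate $v=\psi(u_1,u_2)$,
$$D^2v=\sum_i\psi_iD^2u_i+\sum_{i,l}\psi_{il}\,Du_i\otimes Du_l .$$
By induction, every $D^2v$ lies in the span of $\mathcal B$.

Differentiating again shows that $D^3v$ is a linear combination of three kinds of terms:

- the tensors $D^3u_i$;
- the tensors obtained by inserting $Du_l$ into $D^2u_i$ in one of three positions;
- the tensors $Du_i\otimes Du_l\otimes Du_s$.

By induction, $D^3v$ is a sum of tensors obtained by inserting a linear form into a member of $\mathcal B$. Collecting terms by member and position gives
$$\operatorname{rank}D^3Q(A^{(k)})\le3|\mathcal B|\le12T'.$$

**Step 3: Passing to the origin.** Choose disjoint node sets $V_1,V_2,V_3$ of size $n=\lfloor d/3\rfloor$. Restrict the three slots of $D^3Q(0)$ to arcs $V_1\to V_2$, $V_2\to V_3$ and $V_3\to V_1$, and call the result $\tau$. By continuity of $D^3Q$, the tensor $\tau$ is a limit of tensors of rank at most $12T'$.

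If three such arcs form a triangle, their entry in $\tau$ is nonzero by assumption. Otherwise they are acyclic, so $Q$ vanishes on the face they span and the entry is zero. Thus $\tau$ has the support of $n\times n$ matrix multiplication, and $\tau^{\otimes N}$ has the support of $n^N\times n^N$ matrix multiplication.

By (F1) and (F2), $n^{N\omega_s}\le\operatorname{poly}(N)(12T')^N$. Letting $N\to\infty$ gives $12T'\ge n^{\omega_s}$. ∎

**Normalized constraints.** AAC and AHOC have the form $\operatorname{tr}\exp\big(M/(\|M\|_2+c)\big)-d$, where $c>0$ and $M_a=\alpha W_a^2+(1-\alpha)|W_a|$ with $\alpha\in[0,1]$. Given a small positive $A$, put $M=cA/(1-\|A\|_2)$ and solve for each $W_a>0$. This takes $O(d^2)$ operations. The constraint then equals $\operatorname{tr}\exp A-d$, to which the theorem applies.

### A.2 Proof of Lemma 2.3

The set $\{a:|W_a|>t\}$ is a right-continuous step function of $t$ that changes only at the values $|W_a|$. So the minimum defining $b$ is attained, either at $0$ or at one of those values. It equals $0$ exactly when $W\in\mathcal D$.

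Zeroing the entries of magnitude at most $b(W)$ gives a point of $\mathcal D$. Conversely, if $V\in\mathcal D$ and $\|V-W\|_\infty\le t$, then $\{a:|W_a|>t\}\subseteq\operatorname{supp}V$, so $b(W)\le t$. Hence $b$ is the distance to $\mathcal D$, and in particular it is continuous.

**The algorithm.** Keep a threshold $t$, initially $0$, and remove nodes one at a time. An arc is *live* if its head has not been removed and its magnitude exceeds $t$. Each remaining node $v$ keeps a list containing all its live out-arcs, initially its whole out-list.

To *refresh* $v$, first discard the arcs in its list that are not live. If none remain, remove $v$. Otherwise, if $n$ arcs remain, mark the $\lceil n/2\rceil$ heaviest, unmark the others, and let $\kappa_v$ be the least marked magnitude.

Refresh every node once. Then repeat the following until no node remains, and output $t$.

- **(a)** If all marked arcs of some remaining node point to removed nodes, refresh that node.
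- **(b)** Otherwise choose a remaining node $v$ with least $\kappa_v$, set $t\leftarrow\max\{t,\kappa_v\}$, and refresh $v$.

**Correctness.** In case (b), every remaining node has an arc of magnitude at least $\kappa_v$ to a remaining node. Following these arcs gives a cycle, so $\kappa_v\le b(W)$. Thus $t\le b(W)$ throughout.

At the end, every arc of magnitude greater than $t$ points to a node that was removed before its tail. These arcs are therefore acyclic, so $b(W)\le t$.

**Cost.** Case (a) discards all marked arcs. Case (b) discards all unmarked arcs and at least one marked arc. So every refresh of a node after its first at least halves its list, and each node is refreshed $O(\log d)$ times. With linear-time selection (Blum et al., 1973), all refreshes together take $O(m+d)$ operations.

To detect case (a), keep for each node a count of its marked arcs whose heads remain. Update the counts by scanning the in-arcs of each removed node, at total cost $O(m+d)$. A binary heap on the keys $\kappa_v$ handles $O(d\log d)$ updates at cost $O(\log d)$ each. ∎

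## Appendix B: Proof of Theorem 3.1

### B.1 Notation and Strategy

Stage 1 shows that, near any point outside $\mathcal D$, the function $g$ is given by a fixed formula that does not involve $b$. Stage 2 bounds the derivatives of that formula and treats the points of $\mathcal D$. Stage 3 counts operations.

**Properties of $\Phi$.** The maximizer in (2) is $\pi_j=(2F_j-\nu)_+$ for a scalar $\nu$. Since every $\pi_j\le1$, we have $\nu\ge2\max F-1$. Therefore
$$F_j\le\max F-\tfrac12\quad\Longrightarrow\quad\pi_j=0.\tag{3}$$
Also $\max F\le\Phi_I(F)\le\max F+\frac14$, where the lower bound comes from taking a vertex of the simplex. By Danskin's theorem, $\nabla\Phi_I=\pi$. This map is $2$-Lipschitz, because projections are nonexpansive.

**Lemma B.1 (The Function $\sigma$).** *Put $\delta(u)=\sigma(u+1)-\sigma(u)\ge0$. Then $\sigma$ is $C^1$, $\sigma'$ is $1$-Lipschitz, $\delta\ge\frac14$ on $[0,1]$, and*
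$$\ln2\cdot\delta(u-1)\le\sigma'(u)\le2\ln2\cdot\delta(u)\qquad\text{for all }u.\tag{4}$$

*Proof.* For $u\le0$ we have $\delta(u-1)=\sigma'(u)=0$. For $u>0$, put $z=2^{-u}$. Then
$$\sigma'(u)=2\ln2\cdot z(1-z),\qquad \sigma''(u)=2(\ln2)^2z(2z-1),\qquad \delta(u)=z\left(1-\tfrac34z\right).$$
These formulas give $\sigma'(0^+)=0$, $|\sigma''|\le1$, and the upper bound in (4).

For $u\in[0,1]$ we have $z\in[\frac12,1]$. There $\delta$ is concave in $z$ with endpoint values $\frac5{16}$ and $\frac14$, so $\delta\ge\frac14$.

For the lower bound in (4), if $0<u\le1$ then $\delta(u-1)=(1-z)^2\le2z(1-z)$. If $u\ge1$ then $\delta(u-1)=2z(1-\frac32z)\le2z(1-z)$. ∎

From (1) we obtain
$$F_{j-1}-F_j=-1+8\sum_a\delta(x_a-j).\tag{5}$$
Each $F_j$ is continuous on $\mathbb R^E$, because its $a$-th summand vanishes when $W_a$ is near $0$.

### B.2 Stage 1: Locking

Fix $W\notin\mathcal D$ and write $b=b(W)$. Define
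$$F^*=\max_{j\in I(W)}F_j,\qquad S=\{j\in I(W):F_j\ge F^*-\tfrac12\},\qquad R=\{a:x_a>\beta-8m\}.$$
Since $8m/p=\varepsilon$, the arcs in $R$ are those with $|W_a|>2^{-\varepsilon}b$.

**Step 1.1: Both ends of the window lose.** By Lemma 2.3, some arc has $x_a=\beta$, so $x_a-J\in[0,1)$. By (5) and Lemma B.1,
$$F^*\ge F_{J-1}\ge F_J+1\ge J+1.$$
Every integer $j\le J-8m$ satisfies $F_j\le j+8m\le J$. Consequently
$$F_j\le F^*-1\qquad\text{for }j=J\text{ and for all }j\le J-8m,\tag{6}$$
and
$$S\subseteq\{J-8m+1,\dots,J-1\}.\tag{7}$$

**Step 1.2: Calibration.** By (7), $F^*\le J-1+8m$. Hence
$$\beta\le J+1\le F^*\le g\le F^*+\tfrac14\le\beta+8m .$$
So $b\le r\le2^\varepsilon b\le(1+\varepsilon)b$, which proves part 1.

**Step 1.3: A fixed local formula.** Let $W'$ be close to $W$. By continuity of $b$, we have $J(W')\in\{J-1,J\}$. With (7), this gives
$$S\subseteq I(W')\subseteq\{J-8m-1,\dots,J\}.$$
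Consider an index $j\notin S$ in the last set. By (6) and the definition of $S$, it satisfies $F_j<\max_{i\in S}F_i-\frac12$ at $W$. These finitely many strict inequalities persist at $W'$. By (3), the maximizer at $W'$ is supported on $S$. Therefore
$$g(W')=\Phi_S\big((F_j(W'))_{j\in S}\big)\qquad\text{for all }W'\text{ near }W.\tag{8}$$

For $a\notin R$ and $j\in S$, we have $x_a\le\beta-8m<J+1-8m\le j$. The inequality $x_a<j$ also persists near $W$, so such arcs do not appear in (8).

Thus, near $W$, the function $g$ is a $C^1$ function of $(x_a)_{a\in R}$. Each of these coordinates is a smooth function of $W_a$, since $W_a\ne0$.

### B.3 Stage 2: Derivative Bounds

**Step 2.1: The Jacobian of the scores.** For $j\in S$ and $a\in R$, put
$$M_{ja}=\partial F_j/\partial x_a=8\sigma'(x_a-j)\ge0 .$$
By (7), both neighbors of $j$ lie in the window, so $F_{j\pm1}\le F_j+\frac12$. Equation (5) then gives
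$$8\sum_a\delta(x_a-j)\le\tfrac32,\qquad 8\sum_a\delta(x_a-j-1)\ge\tfrac12 .$$
Apply (4), noting that $\sigma'(x_a-j)=0$ for $a\notin R$. Every row of $M$ satisfies
$$\tfrac12\ln2\le\sum_aM_{ja}\le3\ln2.\tag{9}$$
By (4) and telescoping, every column sum is at most $16\ln2\sum_{j\in\mathbb Z}\delta(x_a-j)=16\ln2$. The squared operator norm is at most the largest row sum times the largest column sum, so
$$\|M\|_{\rm op}^2\le48(\ln2)^2\le24.\tag{10}$$

**Step 2.2: The gradient.** By (8), the gradient of $g$ in the coordinates $(x_a)_{a\in R}$ is $\gamma=M^\top\pi\ge0$. By (9), $0.34\le\|\gamma\|_1\le2.1$. The chain rule gives
$$\partial_ar=r\gamma_a/W_a\quad(a\in R),\qquad\partial_ar=0\quad(a\notin R).\tag{11}$$
Since $r\le2b$, and $|W_a|\ge b/2$ on $R$, we get $\|\nabla r\|_1\le4\cdot2.1\le9$.

For the lower bound, consider arcs with $x_a>\beta+8m$. For these arcs and every $j\in S$, we have $x_a-j>8m+1$, so $M_{ja}\le8\ln2\cdot2^{-8m}$. Together they contribute at most $6m\,2^{-8m}<0.001$ to $\|\gamma\|_1$.

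The other arcs therefore contribute at least $\frac13$, and they satisfy $|W_a|\le2b\le2r$. Hence $\|\nabla r\|_1\ge\frac16$.

**Step 2.3: Variation of the gradient off $\mathcal D$.** For a map $f$, define the pointwise Lipschitz constant
$$\operatorname{lip}f(W)=\limsup_{W'\to W}\frac{\|f(W')-f(W)\|_2}{\|W'-W\|_2}.$$
Keep $S$ and $R$ fixed, and let primes denote values at $W'$. By (8),
$$\gamma'-\gamma=(M'-M)^\top\pi'+M^\top(\pi'-\pi).$$
The $a$-th coordinate of the first term is at most $8|x_a'-x_a|$ in magnitude, because $\sigma'$ is $1$-Lipschitz and $\pi'$ is a probability vector. The second term has norm at most
$$2\|M\|_{\rm op}\|F'_S-F_S\|_2\le\big(2\|M\|_{\rm op}^2+o(1)\big)\|x'_R-x_R\|_2 .$$
By (10), $\|\gamma'-\gamma\|_2\le(56+o(1))\|x_R'-x_R\|_2$. For $a\in R$ we have $|dx_a/dW_a|=p/(|W_a|\ln2)\le3p/b$. Thus $\operatorname{lip}\gamma(W)\le168p/b$.

Near $W$, we have $\nabla h=2h\operatorname{diag}(1/W_a)\gamma$ on the coordinates in $R$, and the other coordinates vanish. At $W$,
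$$h\le4b^2,\qquad\|\nabla h\|_2\le2r\cdot9\le36b,\qquad 1/|W_a|\le2/b,\qquad\|\gamma\|_2\le2.1 .$$
The product rule and $p\ge16$ give
$$\operatorname{lip}\nabla h(W)\le2\left(36b\cdot\frac2b\cdot2.1+4b^2\cdot\frac4{b^2}\cdot2.1+4b^2\cdot\frac2b\cdot\frac{168p}b\right)\le370+2688p\le3000p .$$

**Step 2.4: Points of $\mathcal D$.** Now let $W\in\mathcal D$. For every $W'$ we have $b(W')\le\|W'-W\|_2$, so $0\le h(W')\le4\|W'-W\|_2^2$. Hence $h$ is differentiable at $W$, with zero gradient. Moreover,
$$\|\nabla h(W')\|_2\le36\,b(W')\le36\|W'-W\|_2,$$
so $\operatorname{lip}\nabla h(W)\le36$.

**Step 2.5: Global conclusions.** A map whose pointwise Lipschitz constant is at most $L$ at every point is $L$-Lipschitz along every segment. This proves part 2, with $L=3000p=24000\,m/\varepsilon$.

By construction, $h$ depends only on the magnitudes $|W_a|$. By (11) and Step 2.4, $W_a\,\partial_ah\ge0$ everywhere. So $h$ and $r$ are nondecreasing in each $|W_a|$. Together with Step 2.2, this proves part 3.

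### B.4 Stage 3: Cost

For $j\in I(W)$, the condition $x_a\ge j$ is equivalent to $k_a\ge j$. The two sweeps in Algorithm 1 therefore compute
$$A_s(j)=\sum_{a:\,x_a\ge j}2^{s(j-x_a)},\qquad B_s(k)=\sum_{j\in I(W),\,j\le k}\pi_j2^{s(j-k)} .$$
Expanding the square in (1) gives the formula for $F_j$ in step 3 of the algorithm. For step 6, note that
$$\gamma_a=16\ln2\sum_{j\in I(W),\,j\le k_a}\pi_j\big(2^{j-x_a}-4^{j-x_a}\big)$$
and that $2^{j-x_a}=z_a2^{j-k_a}$.

The window has $8m+1$ levels, and each arc is placed in at most one bucket. Projection onto a simplex takes linear time (Brucker, 1984). So steps 2–6 take $O(m)$ operations, and Lemma 2.3 covers step 1. This proves part 4. ∎

## Appendix C: Proof of Theorem 3.2

Let $\theta$ be the standard nondecreasing $C^\infty$ step function. It equals $0$ for $u\le0$ and $1$ for $u\ge1$, and between them
$$\theta(u)=\frac{e^{-1/u}}{e^{-1/u}+e^{-1/(1-u)}}.$$

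**Step 1: A $C^\infty$ maximum that ignores low scores.** For $F\in\mathbb R^I$, put $K=\lfloor\max F\rfloor$ and
$$\Psi_I(F)=K+1-\prod_{j\in I}\big(1-\theta(F_j-K)\big).$$
For every integer $K_0\le K$,
$$\Psi_I(F)=K_0+\sum_{k\ge K_0}\Big[1-\prod_{j\in I}\big(1-\theta(F_j-k)\big)\Big],$$
because the bracket equals $1$ for $k<K$ and $0$ for $k>K$. Locally we may fix $K_0$, and then at most two brackets are nonconstant.

Hence $\Psi_I$ is $C^\infty$ and nondecreasing in each coordinate, with bounded derivatives of each positive order. Also $|\Psi_I-\max F|\le1$. Deleting a coordinate with $F_j\le\max F-1$ does not change the value, since such a coordinate has $F_j\le K$.

**Step 2: Locking.** Keep $x_a$, $\beta$, $J$ and $I(W)$ from Section 2.4, with $\varepsilon=1$. Off $\mathcal D$, define
$$\hat F_j=j+8\sum_a\theta(x_a-j),\qquad\hat g=\Psi_{I(W)}(\hat F),\qquad\hat r=2^{\hat g/p}.$$
Each $\hat F_j$ is $C^\infty$ on $\mathbb R^E$. If $\beta\notin\mathbb Z$, the window is locally constant, so $\hat g$ is $C^\infty$ near $W$.

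If $\beta=J$, the bottleneck arc gives $\hat F_{J-1}\ge\hat F_J+7$. Also $\hat F_{J-8m-1}\le J-1\le\hat F_J$. So near $W$ the levels $J$ and $J-8m-1$ can be deleted, and $\hat g$ equals $\Psi$ on the fixed index set $\{J-8m,\dots,J-1\}$.

Thus $\hat g$ is $C^\infty$ off $\mathcal D$. The local formulas also show that $W_a\,\partial_a\hat g\ge0$.

**Step 3: Extension to $\mathcal D$.** Put $h_\infty=0$ on $\mathcal D$, and elsewhere put
$$h_\infty(W)=(1+\|W\|_2^2)\exp\big(-1/\hat r(W)\big).$$
Constants in this step may depend on $m$ and on the order of differentiation.

Since $|\hat g-\beta|\le8m+2$, the function $\hat r$ is within constant factors of $b$. So is $2^{j/p}$ for every $j\in I(W)$. We can write
$$\hat F_j=j+\sum_a\chi(2^{-j/p}W_a),\qquad\chi(w)=8\theta(p\log_2|w|),$$
where $\chi$ is smooth with bounded derivatives. Therefore the derivatives of $\hat g$ of order $k\ge1$ are $O(b^{-k})$. For $b\le1$, the derivatives of $\exp(-1/\hat r)$ of order $k\ge0$ are then $O(b^{-2k}e^{-c/b})$ for some $c>0$. This is $o(b)$ as $b\to0$.

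For $W\in\mathcal D$ we have $b(W')\le\|W'-W\|_2$. By induction on $k$, all derivatives of $h_\infty$ exist and vanish on $\mathcal D$. So $h_\infty\in C^\infty(\mathbb R^E)$.

By Step 2, $h_\infty$ is nondecreasing in each $|W_a|$. Off $\mathcal D$,
$$\langle W,\nabla h_\infty\rangle\ge2\|W\|_2^2\,e^{-1/\hat r}>0,$$
so there are no critical points outside $\mathcal D$.

**Step 4: Cost.** The term $\theta(x_a-j)$ equals $1$ for $j<\lfloor x_a\rfloor$ and $0$ for $j>\lfloor x_a\rfloor$, with zero derivative in both cases. Bucketing and one suffix sum therefore give all scores and their $O(m)$ nonzero partial derivatives. Prefix and suffix products give $\Psi$ and $\nabla\Psi$. The total is $O(m)$ operations. ∎

## Appendix D: Proofs for Sections 3.2 and 3.3

### D.1 Proof of Corollary 3.3

The zero set of a continuous function is closed. Sending one nonzero entry to zero shows that the family is closed under deletion.

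Conversely, sort the magnitudes and find $b(W)$ by binary search. This uses $O(\log m)$ membership tests, each on a set built in $O(m)$ operations. Then apply Theorems 3.1 and 3.2. ∎

### D.2 Proof of Corollary 3.4

Whenever $\partial_ah\ne0$, we have $W_a\neq0$, and both $\partial_ah$ and the $a$-th coordinate of $\partial\|W\|_1$ have the sign of $W_a$. The two terms cannot cancel, so
$$\|\xi-\nabla\ell\|_1\ge\rho\|\nabla h\|_1\ge\rho r/3\ge\rho b/3 .$$
This is part 1. The same argument with $r$ in place of $h$ and $\xi=0$ gives $\|\nabla\ell\|_1\ge\rho/6$ at any stationary point off $\mathcal D$, which is part 2.

For part 3, we have $\|\nabla h\|_2^2\ge\|\nabla h\|_1^2/m\ge h/(9m)$. By the descent lemma, a step of size $1/L$ lowers $h$ by at least $\|\nabla h\|_2^2/(2L)\ge h/(18mL)$. ∎

### D.3 Proof of Proposition 3.5

**Part 1.** Suppose $h$ is calibrated and twice differentiable at $0$. The origin is a minimizer, so the gradient there vanishes and the Hessian is positive semidefinite. Single arcs are acyclic, so the Hessian has zero diagonal and must be zero. Then $h(tU)=o(t^2)$ for every $U$. For cyclic $U$, however, $b(tU)^2=t^2b(U)^2$ with $b(U)>0$, which contradicts calibration.

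**Part 2.** Number the arcs $1,\dots,m$ and put $H_a(W)=H(W,|W_a|)$. This is the constraint for the family that forbids arc $a$. So $\nabla H_a$ is $L$-Lipschitz, and $W_a^2\le H_a\le(1+\varepsilon)^2W_a^2$.

Next consider the family that forbids arcs $a$ and $c$ from appearing together. Its constraint equals $H_a$ where $|W_a|\le|W_c|$ and equals $H_c$ where $|W_c|\le|W_a|$. It is differentiable, so $H_a-H_c$ and its gradient vanish on $\{W_a=W_c>0\}$.

A positive $W$ is at distance $|W_a-W_c|/\sqrt2$ from that set. The gradient of $H_a-H_c$ is $2L$-Lipschitz, so
$$|H_a(W)-H_c(W)|\le\tfrac L2(W_a-W_c)^2 .$$
Take $W_a=1+2\varepsilon(a-1)/(m-1)$ and sum over consecutive arcs:
$$2\varepsilon\le(1+2\varepsilon)^2-(1+\varepsilon)^2\le H_m(W)-H_1(W)\le\frac{2L\varepsilon^2}{m-1}.$$
Hence $L\ge(m-1)/\varepsilon$. ∎
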